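# The Price of Convexity in Heterogeneous Negative Binomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double $\ell_1$-penalized estimator of Li, Wei and Lei (2021) fits the mean and the dispersion of a negative binomial regression in one optimization, but its loss is not convex. We determine the cost of replacing it by a smooth, Fisher consistent loss that is convex in the two log-linear predictors. Suppose that the means and dispersions range over $[k_0,Kk_0]$ with $k_0\ge1$. The cost is the ratio of asymptotic variances relative to the likelihood, in the worst case over designs, parameters and the variables selected for each regression. Up to absolute constants, the smallest possible ratio is $\sqrt K$ for the mean coefficients and $K\sqrt{(\log\Lambda)/\Lambda}$ for the dispersion coefficients, where $\Lambda=2+(\log K)/k_0$. One loss attains both orders, and the lower bounds already hold for orthogonal designs. If the predictors are unrestricted, no such loss can depend on the dispersion at all.

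*Keywords:* Negative binomial regression; Dispersion modelling; Convex M-estimation; Asymptotic efficiency; Yule process.

## 1 Introduction

Much of the success of the lasso (Tibshirani, 1996) rests on convexity. Oracle inequalities describe a global minimizer, and convexity ensures that an algorithm finds one. For count data this works well in the negative binomial regression (NBR) with a known dispersion, whose negative log-likelihood is convex.

The heterogeneous negative binomial regression (HNBR) gives the dispersion its own log-linear model (Hilbe, 2011). Li, Wei and Lei (2021) proposed to fit the two regressions by one doubly penalized likelihood, and gave oracle inequalities under a restricted eigenvalue condition. They present the method as a convex penalized problem that avoids the alternating steps of Wang et al. (2016). In their simulations, modelling the dispersion reduces the squared error of the mean coefficients by a factor of up to about ten. However, their loss is not convex; see (2.3) below. It is natural to ask whether a better loss would make the problem convex while keeping the accuracy.

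The closest earlier work is Feng, Kao, Xu and Samworth (2024), who found the optimal convex loss for linear regression with identically distributed errors. There convexity can be cheap: the efficiency exceeds 0.87 even for Cauchy errors. Their solution concerns one location predictor. Compton and Schramm (2026) proved a barrier for convex losses of the residual when the error variances are heterogeneous and are not modelled. Dalalyan et al. (2013) made Gaussian heteroscedastic regression convex by changing the parametrization, which changes the regression model. Finocchiaro, Frongillo and Waggoner (2021) bounded the dimension needed by consistent convex losses, and Dimitriadis, Fissler and Ziegel (2020) found an efficiency gap between M-estimators and Z-estimators. To our knowledge, no efficiency bound is known for jointly convex losses in a count model with a dispersion regression.

In this paper we find the exact order of the best worst-case efficiency among smooth, Fisher consistent, convex losses, when all means and dispersions are at least one. For example, let them range over $[1,K]$ with $K$ large. The unavoidable inflation of the asymptotic variance then has order
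$$\sqrt K\ \text{ for the mean},\qquad K\sqrt{\frac{\log\log K}{\log K}}\ \text{ for the dispersion}.$$
The worst case is over designs, parameters and sets of selected variables, and the two regressions may use different variables. The first bound comes from a Yule process that represents one negative binomial law as a mixture of others inside the parameter region. The second comes from the Poisson limit, and its logarithmic factor measures what can be gained from very large counts.

Section 2 defines the losses and the efficiency criterion. Section 3 states the lower and upper bounds. Section 4 gives an example with small means and dispersions in which even data-dependent convex losses are inconsistent. Section 5 concludes, and the proofs are in the Appendix.

## 2 Double $\ell_1$-penalized NBR with a general loss

### 2.1 The heterogeneous count model

For $s=(s_1,s_2)$ put $\mu=e^{s_1}$, $k=e^{s_2}$ and
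$$f_s(y)=\frac{\Gamma(k+y)}{\Gamma(k)\,y!}\Big(\frac{\mu}{\mu+k}\Big)^y\Big(\frac{k}{\mu+k}\Big)^k,\qquad y=0,1,\dots$$
This is a Poisson law whose rate has a gamma distribution with mean $\mu$ and shape $k$. We write $\mathrm E_s$ for its expectation and $\partial_j=\partial/\partial s_j$.

The design $\mathrm X\in\mathbb R^{n\times p}$ is fixed, with rows $X_i^\top$. For $\theta=(\theta^{(1)},\theta^{(2)})$ let $Z_i\theta=(X_i^\top\theta^{(1)},X_i^\top\theta^{(2)})$. The responses $Y_i\sim f_{Z_i\theta^*}$ are independent. As in Li, Wei and Lei (2021), the predictors $Z_i\theta$ lie in a square $\mathcal S=[m,M]^2$, and $\Theta$ is the set of such $\theta$.

The scores $\ell_j=\partial_j\log f_s$ satisfy
$$\ell_1(y)=\frac{k(y-\mu)}{\mu+k},\qquad \ell_2(y+1)-\ell_2(y)=\frac{k(\mu-y)}{(k+y)(k+\mu)}.\tag{2.1}$$
They are uncorrelated. With $q=\mu/(\mu+k)$, their variances are (Fisher, 1941)
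$$I_1=\frac{\mu k}{\mu+k},\qquad I_2=k^2\sum_{i\ge2}\frac{(i-1)!\,q^i}{i\,k(k+1)\cdots(k+i-1)} .$$
For $k\ge1$, the first term of $I_2$ is at least $q^2/4$ and the term with index $i$ is at most $2q^2/i^2$. Hence
$$q^2/4\le I_2\le 2q^2.\tag{2.2}$$

### 2.2 Admissible losses and their efficiency

For a loss $\rho(y,s)$, the double penalized estimator is
$$\widehat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\rho(Y_i,Z_i\theta)+\lambda_1\|\theta^{(1)}\|_1+\lambda_2\|\theta^{(2)}\|_1 .$$
Up to a term free of $s$, Li, Wei and Lei use $\gamma(y,s)=-\log f_s(y)$. This loss fails to be convex at every point, since $\gamma(0,s)=k\log(1+\mu/k)$ and
$$\det\nabla^2\gamma(0,s)=k^2q(1-q)\{\log(1+\mu/k)-\mu/k\}<0.\tag{2.3}$$

We call $\rho$ *admissible* if it satisfies the following conditions.

- **(A1)** Each $\rho(y,\cdot)$ is twice continuously differentiable. Uniformly on compact sets of $s$, the loss and these derivatives are $O(e^{\varepsilon y})$ for every $\varepsilon>0$.
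- **(A2)** $\mathrm E_s\nabla\rho(Y,s)=0$ for all $s\in\mathcal S$.
- **(A3)** $H(s):=\mathrm E_s\nabla^2\rho(Y,s)$ is positive definite for all $s\in\mathcal S$.

The loss is *convex* if $\rho(y,\cdot)$ is convex for every $y$. It has *convex risk* if $t\mapsto \mathrm E_s\rho(Y,t)$ is convex for every $s\in\mathcal S$, which is a weaker requirement. A loss may depend on $m$ and $M$.

Put $V(s)=\mathrm E_s[\nabla\rho\nabla\rho^\top]$. Differentiating (A2) gives
$$H_{ij}=-\mathrm E_s[\partial_i\rho\;\ell_j],\qquad\text{and so}\qquad H_{ij}^2\le V_{ii}I_j.\tag{2.4}$$

We compare losses after variable selection has succeeded. A *model* consists of a design, a parameter $\theta^*\in\Theta$, and nonempty sets $J_j\supseteq\operatorname{spt}(\theta^{*(j)})$ of linearly independent columns, $j=1,2$. Restrict $Z_i$ to these columns, put $\bar H=n^{-1}\sum_iZ_i^\top H(Z_i\theta^*)Z_i$, and define $\bar V$ in the same way. Let
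$$\Sigma_\rho=\bar H^{-1}\bar V\bar H^{-1}.$$
When the predictors are interior and the design is replicated, this is the usual asymptotic covariance of the M-estimator on the selected variables (van der Vaart, 1998, Chapter 5). It is also the covariance that a penalized estimator with the oracle property attains (Zou, 2006).

Let $\Sigma_\rho^{(j)}$ be the block of $\theta^{(j)}$. The *price* of $\rho$ for the $j$th regression is
$$\Pi_j(\rho)=\inf\{\Pi:\ \Sigma_\rho^{(j)}\preceq\Pi\,\Sigma_\gamma^{(j)}\text{ in every model}\}.$$
The matrix $\Sigma_\gamma$ is the Cramér–Rao bound, so the likelihood has price one.

## 3 Main results

For $0\le m<M$ we write
$$k_0=e^m,\qquad K=e^{M-m},\qquad \Lambda=2+\frac{\log K}{k_0},\qquad R=\sqrt{\frac{\Lambda}{\log\Lambda}} .$$
The condition $m\ge0$ places $k$ in the range where the negative binomial law is log-concave. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

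### 3.1 Lower bounds

**Theorem 3.1.** *Let $0\le m<M$. Every convex admissible loss on $[m,M]^2$ satisfies*
$$\Pi_1(\rho)\ge c\sqrt K,\qquad \Pi_2(\rho)\ge cK/R .$$
*Each inequality holds for the variance of a single coefficient in some model whose design has entries $\pm1$ and orthogonal columns. The first inequality holds for every admissible loss with convex risk.*

**Remark 3.1.** These designs have restricted eigenvalue one, so a stronger eigenvalue condition cannot remove the bounds. The coefficient in question belongs to a covariate that enters only one of the two regressions.

**Remark 3.2.** The curvature argument of Li, Wei and Lei (2021, Theorem A.1) goes through convexity of the risk on a restricted region. By the last assertion of Theorem 3.1, no efficient admissible loss has that property on a large square.

Without bounds on the predictors, the dispersion is lost altogether.

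**Theorem 3.2.** *Let $\mathcal S=\mathbb R^2$ or $\mathcal S=\mathbb R\times[m,\infty)$. If $\rho$ satisfies (A1) and (A2) and has convex risk, then $\rho(y,s)$ does not depend on $s_2$.*

### 3.2 A convex loss attaining both bounds

**Theorem 3.3.** *Let $0\le m<M$. There is an admissible loss on $[m,M]^2$, strongly convex in $s$ for every $y$, such that*
$$\Pi_1(\rho)\le C\sqrt K,\qquad \Pi_2(\rho)\le CK/R .$$

**Remark 3.3.** NBR with any fixed working dispersion inflates the variance of a mean coefficient by at least $K/8$ in some model. To see this, use (A.1) below with equal masses at $(M,m)$ and $(M,M)$. On the logarithmic scale, the best convex loss therefore recovers half of this loss of efficiency. The leading part of our loss does not involve the dispersion. It is a count version of least absolute deviations that is Fisher consistent for every $k$.

**Remark 3.4.** The factor $R$ is bounded when $k_0\ge\log K$, and the dispersion price is then of order $K$. For much smaller $k_0$, our loss gains the factor $R$ by using a factorial moment whose degree is of order $k_0R^2$.

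**Remark 3.5.** The bounds concern a single convex M-estimation. In a fixed model, one Fisher scoring step from the convex estimator restores full efficiency. Thus a further fitting step achieves something that no choice of convex admissible loss can.

## 4 An example

In place of a simulation, we give an example that can be solved exactly. It has $m<0$, and it allows nonsmooth losses and data-driven choices such as tuning by BIC.

Let $X_i=(1,z_i)^\top$, where $z_i$ takes each of the values $-1,0,1$ exactly $n/3$ times. Take
$$M=2\log n,\qquad \mathcal S=[-M,M]^2,\qquad \theta^{*(1)}=(0,M)^\top,\qquad\theta^{*(2)}=(0,-M)^\top .$$
Zeros arise from a small mean at $z=-1$ and from a small $k$ at $z=1$. Let $d_n(\theta)$ be the average over $i$ of the total variation distance between $f_{Z_i\theta}$ and $f_{Z_i\theta^*}$.

**Proposition 4.1.** *With probability tending to one, $d_n(\widehat\theta)\ge1/7$ simultaneously for all finite convex losses, all $\lambda_1,\lambda_2>0$ and all minimizers $\widehat\theta$. In contrast, for the loss $\gamma$ with $\lambda_1\vee\lambda_2=o(1/\log n)$, global minimizers satisfy $d_n(\widehat\theta)\to0$ in probability.*

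## 5 Conclusion and future study

For $0\le m<M$, the double penalized estimator can be made convex, and Theorems 3.1 and 3.3 give the order of the smallest worst-case cost among admissible losses. The loss in Theorem 3.3 establishes sharpness. Its Hessian may be badly conditioned, and we do not propose it as an algorithm.

Two questions remain. When $m<0<M$, the lower bounds apply with $m$ replaced by zero, but we have no matching upper bound. We also have not determined the price when the two regressions are required to use the same variables.

## A Proofs

The first lemma reduces the lower bounds to pointwise inequalities. Two-point designs of this kind are classical in the study of least squares (Bloomfield and Watson, 1975).

**Lemma A.1.** *Let $\rho$ be admissible, fix $j$, and put $P=\max_{\mathcal S}(I_j/H_{jj})\cdot\max_{\mathcal S}(V_{jj}/H_{jj})$. In some model with an orthogonal $\pm1$ design, a coefficient of $\theta^{(j)}$ has variance ratio at least $P/8$. Moreover $P\ge1$, and after multiplying $\rho$ by a positive constant,*
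$$I_j\le H_{jj}\le PI_j,\qquad V_{jj}\le P^2I_j\qquad\text{on }\mathcal S .$$

*Proof.* Let $h_1,\dots,h_N$ be the rows of a Hadamard matrix, with $N$ a power of two. Use the $2N$ design points $(\pm1,h_l)$. Give the first covariate coefficient zero and include it only in $J_j$. Include all other covariates in both sets.

The Hadamard matrix is invertible, so any point of $\mathcal S$ can be assigned to each $h_l$. Let $\nu$ be the empirical law of these points. By sign symmetry, the first coefficient decouples in $\bar H$ and $\bar V$. Its variance ratio is
$$\frac{\int V_{jj}\,d\nu\ \int I_j\,d\nu}{\big(\int H_{jj}\,d\nu\big)^2}.\tag{A.1}$$
Put masses proportional to $1/H_{jj}$ at the two maximizers in the definition of $P$. Then (A.1) is at least $P/4$. By continuity, a ratio above $P/8$ is obtained with interior points and dyadic masses. A small perturbation also makes $J_1,J_2$ the exact supports.

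Now scale $\rho$ so that $\max I_j/H_{jj}=1$. Then $H_{jj}\ge I_j$ and $V_{jj}\le PH_{jj}$. The remaining claims follow from (2.4). ∎

For the mean, put
$$L(s,t)=\mathrm E_s\rho(Y,t),\qquad G(s)=L(s,s),\qquad D(s,t)=L(s,t)-G(s).$$
Under convex risk, $D(s,\cdot)$ is convex, nonnegative and zero at $s$. Define
$$s^+=s+\log(1+1/k)\,(1,1),\qquad \mathcal A\phi(s)=-\partial_1\phi(s)+k\{\phi(s^+)-\phi(s)\}.$$
The operator $\mathcal A$ generates a Yule process together with the logarithm of its usual martingale. The connection of that process with negative binomial and gamma laws is classical (Kendall, 1949).

**Lemma A.2.** *Let $\rho$ be admissible with convex risk, and let $s,s^+,t\in\mathcal S$. Then*
$$\mathcal AL(\cdot,t)(s)=0,\qquad \mathcal AG(s)=-kD(s^+,s),\qquad D(s^+,s)\le k^{-2}\{H_{11}(s)+|H_{12}(s)|\}.$$

*Proof.* We have $f_{s^+}(y)/f_s(y)=(k+y)/(k+\mu)=1+\ell_1(y)/k$. This gives the first identity. By (A2), $\partial_1G(s)=k\{L(s^+,s)-G(s)\}$, which gives the second. By (2.4), $\mathrm E_{s^+}\nabla\rho(Y,s)=-k^{-1}(H_{11},H_{12})^\top$. Convexity then yields
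$$D(s^+,s)\le\langle \mathrm E_{s^+}\nabla\rho(Y,s),\,s-s^+\rangle=\frac{\log(1+1/k)}{k}(H_{11}+H_{12}).\qquad∎$$

**The proof of Theorem 3.1 for the mean.**

Use the normalization of Lemma A.1 with $j=1$. We must show $P\ge c\sqrt K$, and we may assume that $K$ exceeds a large absolute constant. Since $I_1\le k$ and $I_2\le2$,
$$H_{11}\le Pk,\qquad V_{11}\le P^2k,\qquad |H_{12}|\le P\sqrt{2k}.\tag{A.2}$$

*Step 1: the process.* Put
$$k_1=\lceil k_0\rceil,\qquad N=2\lfloor e^M/2\rfloor,\qquad \sigma=k_1^{-1/2},\qquad \epsilon_k=(k_1/k)^{1/4}.$$
Let $k_t$ start at $k_1$ and jump from $k$ to $k+1$ at rate $k$. Let $T$ be its hitting time of $N$, and let $U_t=\log(k_t/k_1)-t$. The increment of $U$ from the arrival at level $k$ until $T$ is
$$W_k=\log(N/k)-\sum_{i=k}^{N-1}E_i/i,$$
where the $E_i$ are independent standard exponentials. Since $|\mathrm EW_k|\le1/k$, the inequalities of Doob and Rosenthal give
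$$\Big\|\max_{k\le i\le N}|W_i|\Big\|_8\le Ck^{-1/2}=C\sigma\epsilon_k^2 .\tag{A.3}$$

For $k<N$, the variable $W_k$ has the law of $\log(NB/k)$. Here $B=\Gamma_k/(\Gamma_k+\Gamma'_{N-k})$, with independent gamma variables of the indicated shapes. Thus $W_{k_1}$ can be represented as $\log(\Gamma_{k_1}/k_1)$ plus a term with $L^2$ norm at most $C\sigma/\sqrt K$. Each probability $\mathrm P\{\pm\log(\Gamma_{k_1}/k_1)\ge2\sigma\}$ is positive and has a positive limit as $k_1\to\infty$. Hence $\mathrm P(\pm U_T\ge\sigma)\ge c$ for both signs.

While $k_t=k<N$, the difference $U_T-U_t$ lies between $W_k$ and $W_{k+1}+\log(1+1/k)$. Define
$$\mathcal E=\{|U_T-U_t|<C_*\sigma\epsilon_{k_t}\text{ for all }t\le T\}.$$
Applying (A.3) on the blocks $[2^lk_1,2^{l+1}k_1)$ gives $\mathrm P(\mathcal E^c)\le CC_*^{-8}\sum_l4^{-l}$. Fix the absolute constant $C_*$ so large that
$$\mathrm P(\mathcal E,\ \pm U_T\ge\sigma)\ge c\quad\text{for both signs}.\tag{A.4}$$

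Let $\Omega$ be the interval with centre $M-C_*-2$ and half-length $\sigma$. Let $\Omega_k$ be its enlargement by $C_*\sigma\epsilon_k$ on each side. For $u\in\Omega$ define
$$D_u=D((u,\log N),\cdot),\qquad A(u)=\max_\pm D_u(u\pm\sigma,\log k_1),\qquad a=\sigma^{-1}\int_\Omega A(u)\,du<\infty .$$

*Step 2: curvature bounds $a$.* For $v\in\Omega_{k_1}$ let $S_t=(v+U_t,\log k_t)$. Stop at the first time $\tau$ when $k_t=N$ or $v+U_t$ is outside the interior of $\Omega_{k_t}$. The stopped process stays in $\mathcal S$, and before $\tau$ it has generator $\mathcal A$. Dynkin's formula and Lemma A.2 give
$$\mathrm ED(S_\tau,S_0)=G(S_0)-\mathrm EG(S_\tau)=\mathrm E\int_0^\tau k_tD(S_t^+,S_t)\,dt.$$

Integrate this identity over $v\in\Omega_{k_1}$. On $\mathcal E$, each start $v=u-U_T$ with $u\in\Omega$ survives until $T$. The integrated left side is therefore at least
$$\mathrm E\Big[1_{\mathcal E}\int_\Omega D_u(u-U_T,\log k_1)\,du\Big].$$
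If $z\ge\sigma$ and $z'\le-\sigma$ are values of $U_T$ on $\mathcal E$, convexity gives $A(u)\le D_u(u-z,\log k_1)+D_u(u-z',\log k_1)$. By (A.4), the last display is at least $c\sigma a$.

On the right side, the mean holding time at level $k$ is $1/k$. Lemma A.2 and (A.2) now give
$$a\le CP+C\sum_{k=k_1}^{N-1}\frac1{\sigma k^2}\int_{\Omega_k}H_{11}(v,\log k)\,dv.\tag{A.5}$$

*Step 3: $a$ bounds curvature.* Let $k_1\le k\le N/2$ be an integer and put $\alpha_k=\log(N/k)/\log(N/k_1)$. Then $\alpha_k\ge\log2/\log(2k/k_1)\ge2c_1\epsilon_k$ for an absolute $c_1\in(0,1/2]$. For $|x|\le\alpha_k\sigma$,
$$(u+x,\log k)=\alpha_k(u+x/\alpha_k,\log k_1)+(1-\alpha_k)(u,\log N).$$
Hence $0\le D_u(u+x,\log k)\le\alpha_kA(u)$. By convexity in $x$,
$$|\partial_1D_u(v,\log k)|\le2A(u)/\sigma\qquad\text{if }|v-u|\le r_k:=c_1\sigma\epsilon_k.\tag{A.6}$$

Let $\Omega_k'$ be $\Omega$ shortened by $r_k$ on each side, and let $s=(v,\log k)$ with $v\in\Omega_k'$. Given $W_k$, draw $Y$ from $f_{(v+W_k,\log N)}$. The product of a $\mathrm{Beta}(k,N-k)$ variable and an independent gamma variable of shape $N$ is gamma of shape $k$. So $Y\sim f_s$.

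The negative logarithmic derivative of the density of $W_k$ is
$$\xi=(N-k-1)\frac{B}{1-B}-k=(\Gamma_k-k)+\Gamma_k\Big(\frac{N-k-1}{\Gamma'_{N-k}}-1\Big).$$
Thus $\|\xi\|_4\le C\sqrt k$. Differentiating the mixture in $v$ gives $\mathrm E(\xi\mid Y)=\ell_1(Y)$, and therefore $H_{11}(s)=-\mathrm E[\xi\,\partial_1\rho(Y,s)]$.

On $\{|W_k|\le r_k\}$, condition on $W_k$ and use (A.6). The complement has probability at most $C\epsilon_k^8$ by (A.3), and there we use Hölder's inequality with exponents $2,4,4$. This gives
$$H_{11}(s)\le\frac2\sigma\mathrm E\big[|\xi|A(v+W_k);\,|W_k|\le r_k\big]+CPk\epsilon_k^2 .$$
Since $\sqrt k/\sigma=k\epsilon_k^2$, integration yields
$$\sigma^{-1}\int_{\Omega_k'}H_{11}(v,\log k)\,dv\le C(a+P)k\epsilon_k^2.\tag{A.7}$$

*Step 4: conclusion.* By (A.2), the left side of (A.7) is also at most $2Pk$. It is therefore at most the geometric mean of the two bounds. The set $\Omega_k\setminus\Omega_k'$ has length at most $C\sigma\epsilon_k$. Hence
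$$\sigma^{-1}\int_{\Omega_k}H_{11}(v,\log k)\,dv\le C\sqrt{P(a+P)}\,k\epsilon_k\qquad(k\le N/2).$$
The levels $k>N/2$ contribute at most $CP$ to (A.5), and $\sum_{k\ge k_1}\epsilon_k/k\le C$. So $a\le C\sqrt{P(a+P)}$, which implies $a\le CP$.

Finally take $k=N/2$ in (A.7). The interval $\Omega_k'$ has length at least $\sigma$, and $H_{11}\ge I_1\ge ck$ on it. Thus $P\ge c\epsilon_{N/2}^{-2}\ge c\sqrt K$. ∎

**The proof of Theorem 3.1 for the dispersion.**

Use Lemma A.1 with $j=2$. Fix $\mu=k_0$, and index the law and its expectation by the dispersion. Let $g_k(y)=\partial_2\rho(y,(m,\log k))$. By convexity, $g_k(y)$ is nondecreasing in $k$.

We compare $k_+=K\mu$ with $k=r\mu$, where $r=C_1R$ and $C_1$ is a large absolute constant. Since $R\le C\sqrt{2+\log K}$ and $P\ge1$, we may assume $r\le K$. The moment generating function gives
$$\mathrm P_k(|Y-\mu|\ge t)\le2\exp\{-c\min(t^2/\mu,t)\}.\tag{A.8}$$

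Put $Q(y)=(|y-\mu|+1)^2$ and $\zeta=\max_y\ell_2(y)-\ell_2$. Summing the increments in (2.1) gives $0\le\zeta\le Q/k$. Since $\max\ell_2\ge0$, we also have $-\ell_2\le Q/k$. This last bound holds at every dispersion level, so integration in $\log k$ gives
$$f_k/f_{k_+}\le e^{Q/k}.\tag{A.9}$$

Let $y_*=\mu r^2/16$. By (A2), (2.4) and $g_k\le g_{k_+}$,
$$H_{22}(k)=\mathrm E_k[g_k\zeta]\le \mathrm E_k\big[|g_{k_+}|\zeta;\,Y\le y_*\big]+\mathrm E_k\big[|g_k|\zeta;\,Y>y_*\big].\tag{A.10}$$

For the first term, put $t_y=f_k(y)^2/f_{k_+}(y)$. For large $C_1$, (A.8) and (A.9) give $\sum_{y\le17\mu}t_yQ(y)^2\le C\mu^2$. For $16\mu\le y\le y_*$,
$$\frac{t_{y+1}}{t_y}\le\frac{2\mu(1+y/k)^2}{y+1}\le\frac{4\mu}{y}+\frac{4\mu y}{k^2}\le\frac12,\qquad \frac{Q(y+1)^2}{Q(y)^2}\le\frac43 .$$
Hence $\sum_{y\le y_*}t_yQ(y)^2\le C\mu^2$. By Cauchy–Schwarz and (2.2), the first term of (A.10) is at most
$$C\sqrt{V_{22}(k_+)}\,\frac{\mu}{k}\le\frac{CP}{Kr}.$$

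For the second term, use $\mathrm E_k(1+r/2)^Y=2^k$. Since $R^2\log R\ge\Lambda/4$ and $\mu\Lambda\ge\log K$, a large $C_1$ gives
$$\mathrm P_k(Y>y_*)\le2^{\mu r}(r/2)^{-\mu r^2/16}\le K^{-4}.$$
Also $\|\zeta\|_4\le C/r$ by (A.8), and $\sqrt{V_{22}(k)}\le CP/r$. By Hölder's inequality, the second term is at most $CP/(Kr^2)$.

On the other hand, $H_{22}(k)\ge I_2(k)\ge c/r^2$. Therefore $P\ge cK/r\ge cK/R$. ∎

**The proof of Theorem 3.2.**

Fix $s$ and $\lambda>0$, and let $t=(\log\lambda,t_2)$. The risk under $f_t$ is convex and minimal at $t$, so
$$\langle \mathrm E_t\nabla\rho(Y,s),\,t-s\rangle\le0 .$$
Divide by $t_2$ and let $t_2\to\infty$. The laws $f_t$ converge to the Poisson law with bounded exponential moments. By (A1),
$$\phi(\lambda):=\sum_y\partial_2\rho(y,s)\,e^{-\lambda}\lambda^y/y!\le0 .$$
By (A2), the continuous function $\phi$ has integral zero against the gamma mixing density of $f_s$. Thus $\phi\equiv0$ on $(0,\infty)$. All coefficients of the power series $e^\lambda\phi(\lambda)$ vanish, so $\partial_2\rho(y,s)=0$. ∎

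**The construction of the convex loss**

We build one estimating function for each regression and then combine them in a loss. For gamma responses, functions of the deviance give unbiased equations for the mean (Bianco, García Ben and Yohai, 2005; Kobayashi and Watanabe, 2020). The next lemma obtains a count analogue by binomial thinning and shows that it can be made monotone.

**Lemma A.3.** *There is a function $g_1(y,s_1)$, smooth in $s_1$ and of polynomial growth in $y$ together with its derivatives, such that on $\mathcal S$*
$$\mathrm E_sg_1=0,\qquad\partial_1g_1\ge\sqrt\mu\,(1+y/\mu),\qquad h_1:=\mathrm E_s\partial_1g_1\ge cI_1,\qquad \mathrm E_sg_1^2\le C\sqrt K\,h_1 .$$

*Proof.* For integers $1\le j\le\mu/2$ put
$$b_j=\binom yj\Big(\frac j\mu\Big)^j\Big(1-\frac j\mu\Big)^{y-j},\qquad T_j=-\frac{\partial_1b_j}{j}=\frac{\mu-y}{\mu-j}\,b_j .$$
A further differentiation gives
$$\partial_1T_j=b_j\,\frac{\mu(y-j)-j(y-\mu)^2}{(\mu-j)^2}.$$

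Suppose $Y$ has mean $\mu^*$ and dispersion $k$. By thinning, $\mathrm Eb_j$ is the negative binomial probability of $j$ with mean $j\mu^*/\mu$ and dispersion $k$. Differentiate twice in $\log\mu$ at $\mu=\mu^*$. With Stirling's formula, this gives
$$\mathrm E_sT_j=0,\qquad \mathrm E_s\partial_1T_j=\frac{k}{j+k}f_{(\log j,\log k)}(j)\ge cj^{-1/2}1\{j\le k\}.\tag{A.11}$$

We claim that, uniformly in $y$, $\mu$ and integers $J\le\mu/2$,
$$\sum_{j\le\mu/2}|T_j|\le C,\qquad\sum_{j\le J}\partial_1T_j\ge-C.\tag{A.12}$$
All terms vanish for $y=0$. Otherwise let $x=y/\mu-1$ and $\varphi(x)=x-\log(1+x)$.

If $|x|\ge1/4$, Chernoff's bound gives $b_j\le e^{-j\varphi(x)}\le e^{-cj(1+|x|)}$. Since $|T_j|+|\partial_1T_j|\le Cj(1+|x|)^2b_j$, the claim follows.

If $|x|<1/4$, put $x_t=(y-\mu)/(\mu-t)$ for $0\le t\le\mu/2$, so that $|x|\le|x_t|\le2|x|$. Stirling's formula gives $b_j=\beta(j)\{1+O(1/j)\}$, where
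$$\beta(t)=\sqrt{\frac{y}{2\pi t(y-t)}}\exp\Big\{-\int_0^t\varphi(x_u)\,du\Big\}\le Ct^{-1/2}e^{-ctx^2}.$$
The first part of (A.12) follows from $|T_j|\le2|x|b_j$. For the second, let $F(t)=2t\beta(t)\ge0$. Then
$$F'(t)=\beta(t)\Big\{\frac{y}{y-t}-2t\varphi(x_t)\Big\},\qquad |F''(t)|\le Ct^{-3/2}(1+tx^2)^2e^{-ctx^2}\le Ct^{-3/2}.$$
Moreover $\mu(y-t)/(\mu-t)^2-y/(y-t)=O(|x|)$ and $x_t^2-2\varphi(x_t)=O(|x|^3)$. Hence
$$|\partial_1T_j-F'(j)|\le Cj^{-3/2}+Cj^{-1/2}e^{-cjx^2}(|x|+j|x|^3).$$
These errors have a bounded sum. The bound on $F''$ gives $\sum_{j\le J}F'(j)=F(J)+O(1)$, which proves (A.12).

Fix a smooth nonincreasing $\chi$ equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. Let $\Psi=\sum_j\chi(j/\mu)T_j$. By (A.12) and summation by parts, $|\Psi|\le C$ and $\partial_1\Psi\ge-C$. Define
$$g_1=\sqrt\mu\,\{C_0\sqrt{k_0}\,(1-y/\mu)+\Psi\}.$$
For a large absolute $C_0$, the bound on $\partial_1g_1$ holds. By (A.11), $\mathrm E_sg_1=0$ and
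$$h_1\ge\sqrt\mu\Big\{\sqrt{k_0}+c\sqrt{\lfloor(\mu/4)\wedge k\rfloor}\Big\}\ge\max\big(\sqrt{\mu k_0},\,cI_1\big).$$
Finally, $\operatorname{var}(Y/\mu)=1/I_1\le2/k_0$. So $\mathrm E_sg_1^2\le C\mu\le C\sqrt K\,h_1$. ∎

Write $(y)_d=y(y-1)\cdots(y-d+1)$. We will use the factorial moments
$$\mathrm E_s(Y)_d/\mu^d=\pi_d(k):=\prod_{i=0}^{d-1}(1+i/k).\tag{A.13}$$

**Lemma A.4.** *There is a polynomial $g_2(y,s)$ in $y$, with smooth coefficients, such that $\mathrm E_sg_2=0$ and $\inf_{y,s}\partial_2g_2>0$. With $h_2=\mathrm E_s\partial_2g_2$, it satisfies on $\mathcal S$*
$$h_2\ge I_2/4,\qquad \mathrm E_sg_2^2\le C(K/R)h_2,\qquad(\mathrm E_s\partial_1g_2)^2\le C(2+\log K)^2K^{1/3}h_2 .$$

*Proof.* Let $r=\max(1,R/100)$ and
$$z=\frac{(y-\mu)^2-y}{\mu^2}-\frac1k,\qquad w=\frac{\mu^{4/3}I_1^{2/3}}{\mu+k_0r},\qquad u=wz .$$
Since $\mu,k\ge1$, we have $\mathrm E_sz=0$, $\mathrm E_sz^2\le C/I_1^2$ and $z\ge-5/(4I_1)$. Put $h_u=w/k$. From $\partial_2\log I_1=I_1/k$ we obtain
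$$\partial_2u=h_u\big(1+\tfrac23I_1z\big)\ge h_u/6,\qquad \mathrm E_s\partial_2u=h_u,\qquad \mathrm E_s\partial_1u=-2h_u .$$
Because $I_1\le\mu\wedge k$,
$$\frac{k_0}{4rk}\le\frac{\mu^2}{(\mu+k_0r)(\mu+k)}\le h_u\le K^{1/3},\qquad \frac{\mathrm E_su^2}{h_u}\le C\Big(\frac{wk}{\mu^2}+\frac wk\Big)\le\frac{CK}r.\tag{A.14}$$
In particular $h_u\ge I_2/2$ for $k\ge k_0r$. If $r=1$, take $g_2=u$.

If $r>1$, let $d=\lceil250k_0r^2\rceil$, $a=1/\pi_d(k_0r)$ and
$$v=a\{(y)_d/\mu^d-d(y/\mu-1)-\pi_d(k)\}.$$
Here $\Lambda$ is large, so $k_0\Lambda\le2\log K$. The choice of $r$ gives
$$3d\log(4d/k_0)\le753k_0r^2\log\Lambda\le\tfrac13\log K.\tag{A.15}$$
In particular $r^2\le d\le\log K$. We have $\mathrm E_sv=0$ and
$$\partial_2v=h_v:=a\pi_d(k)\sum_{i<d}\frac{i}{i+k}>0 .$$
For $k\le k_0r$, this is at least $1/2\ge I_2/4$. The function $\pi_d$ is a polynomial in $1/k$ with nonnegative coefficients, so $h_v\ge a(\pi_d-1)$. Therefore $|\mathrm E_s\partial_1v|=ad(\pi_d-1)\le dh_v$.

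The product formula for falling factorials gives
$$\frac{\mathrm E_s(Y)_d^2}{\mu^{2d}}=\sum_{i=0}^d\binom di^2\frac{i!}{\mu^i}\pi_{2d-i}(k)\le B(k):=(4d/k_0)^d\pi_{2d}(k).$$
Since $d^2/I_1\le B(k)$ and $a\le1$, we get $\mathrm E_sv^2\le4a^2B(k)$ and $h_v\le B(k)$. By (A.15), $B(k)\le K^{1/3}$.

If $k<2d$, (A.14) gives $\mathrm E_sv^2/h_u\le32rdK^{1/3}\le CK/r$. If $k\ge2d$, use $\pi_{2d}(k)\le4^d$ and $a\le(k_0r)^{d-1}/(d-1)!\le d(ek_0r/d)^d$. Then
$$\mathrm E_sv^2\le4d^2(16e^2k_0r^2/d)^d\le4d^22^{-d}\le C/r^2 .$$
Since $h_u\ge1/(4rK)$, again $\mathrm E_sv^2/h_u\le CK/r$. Thus $g_2=u+v$ has all the stated properties. ∎

The pair $(g_1,g_2)$ need not be a gradient. The next lemma repairs this.

**Lemma A.5.** *For every $\delta>0$ there is a smooth loss $\rho_2$ satisfying (A2) such that*
$$\sup_{s\in\mathcal S}\mathrm E_s(\partial_2\rho_2-g_2)^2\le\delta,\qquad\partial_2^2\rho_2\ge c'(1+y),$$
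*and $\rho_2$ and its first two derivatives are bounded by $C'(1+y)$. The positive constants $c',C'$ may depend on $\delta,m,M$.*

*Proof.* For a large integer $N$, put
$$\tilde g=g_21\{y\le N\}+s_2y1\{y>N\}-e_N(s),$$
where $e_N$ is chosen so that $\mathrm E_s\tilde g=0$. As $N\to\infty$, we have $e_N\to0$ in $C^1(\mathcal S)$ and $\sup_s\mathrm E_s(\tilde g-g_2)^2\to0$. Fix $N$ so large that this supremum is below $\delta/4$ and $\partial_2\tilde g\ge2c'(1+y)$ for some $c'>0$.

Let $\tilde\rho(y,s)=\int_m^{s_2}\tilde g(y,(s_1,t))\,dt$ and $\beta(s)=\mathrm E_s\partial_1\tilde\rho(Y,s)$. The function $\beta$ is smooth, so it can be approximated in $C^2(\mathcal S)$ by polynomials in $s_1$ and $1/k$.

The functions $\pi_d$, $d\ge1$, span the polynomials in $1/k$. By (A.13), each approximating polynomial equals $\mathrm E_sb(Y,s_1)$ for some $b$ that is polynomial in $y$ and smooth in $s_1$. Setting $b$ to zero for all sufficiently large $y$ changes this expectation arbitrarily little in $C^2(\mathcal S)$. Hence there is a finitely supported $b$ for which $\eta(s)=\beta(s)-\mathrm E_sb(Y,s_1)$ has arbitrarily small $C^2$ norm. Define
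$$\rho_2(y,s)=\tilde\rho(y,s)-\int_m^{s_1}b(y,t)\,dt+\eta(s)(y/\mu-1).$$
Then $\mathrm E_s\partial_1\rho_2=\beta-\mathrm E_sb-\eta=0$. Also $\partial_2\rho_2=\tilde g+(y/\mu-1)\partial_2\eta$, which has mean zero. For small $\eta$, the remaining claims follow. ∎

**The proof of Theorem 3.3.**

Expected derivatives of an unbiased estimating function are negative covariances with the scores, as in (2.4). So for small $\delta$, the function $\partial_2\rho_2$ satisfies the three displayed bounds of Lemma A.4, with other absolute constants. Fix such a $\rho_2$ and set
$$\rho(y,s)=\int_m^{s_1}g_1(y,t)\,dt+\varepsilon\rho_2(y,s).$$
The matrix $\nabla^2\rho/(1+y)$ has diagonal entries at least $e^{-M/2}-\varepsilon C'$ and $\varepsilon c'$. Its off-diagonal entry is at most $\varepsilon C'$ in absolute value. For small $\varepsilon$, the loss is therefore strongly convex and admissible.

By Lemmas A.3 and A.4, for small $\varepsilon$ we have, uniformly on $\mathcal S$,
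$$H_{11}\ge\max(1,cI_1),\qquad V_{11}\le C\sqrt KH_{11},\qquad \frac{H_{22}}\varepsilon\ge cI_2,\qquad\frac{V_{22}}{\varepsilon^2}\le\frac{CK}{R}\,\frac{H_{22}}\varepsilon .$$
Moreover $(H_{12}/\varepsilon)^2\le b_*^2H_{11}H_{22}/\varepsilon$, where $b_*^2=C(2+\log K)^2K^{1/3}$.

In an arbitrary model, write
$$\bar H=\begin{pmatrix}A_1&\varepsilon B^\top\\ \varepsilon B&\varepsilon A_2\end{pmatrix},\qquad F=A_2^{-1/2}BA_1^{-1/2}.$$
Cauchy–Schwarz gives $\|F\|_{\rm op}\le b_*$. Let $\xi\sim N(0,\bar V)$, and let $x_j$ be $A_j^{1/2}$ times the $j$th block of $\bar H^{-1}\xi$. Then
$$x_1+\varepsilon F^\top x_2=A_1^{-1/2}\xi_1,\qquad Fx_1+x_2=A_2^{-1/2}\xi_2/\varepsilon .$$
With $\tau_j=\|\operatorname{Cov}(x_j)\|_{\rm op}^{1/2}$, it follows that
$$\tau_1\le CK^{1/4}+\varepsilon b_*\tau_2,\qquad\tau_2\le C\sqrt{K/R}+b_*\tau_1 .$$
Choose $\varepsilon$ small, depending only on $m$ and $M$. Then $\tau_1^2\le C\sqrt K$ and
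$$\tau_2^2\le CK/R+C(2+\log K)^2K^{5/6}\le CK/R .$$
The Fisher information is block diagonal, and $A_j$ dominates $c$ times its $j$th block. Hence $\Sigma_\rho^{(j)}\preceq\tau_j^2A_j^{-1}\preceq C\tau_j^2\Sigma_\gamma^{(j)}$. ∎

**The proof of Proposition 4.1.**

At $z=\pm1$ we have $\mathrm P(Y>0)\le k\log(1+\mu/k)\le(2M+1)e^{-M}$. With probability tending to one, all counts in these two groups are therefore zero. We work on this event.

Replace both slopes by zero. The parameter stays in $\Theta$. A convex loss does not increase, by Jensen's inequality for $\rho(0,\cdot)$. The penalty strictly decreases unless the slopes were already zero. So every minimizer fits the same law in all three groups. The true probability of zero is $1/2$ at $z=0$ and tends to one at $z=\pm1$. Hence $d_n(\widehat\theta)\ge1/6-o(1)$.

For the loss $\gamma$, let $\hat f_z$ be the empirical law in group $z$ and $f_{\theta,z}$ the model law. Up to a term free of $\theta$, the objective is $\frac13\sum_z\mathrm{KL}(\hat f_z\|f_{\theta,z})$ plus the penalty. At $\theta^*$, the penalty and the two outer terms tend to zero. For the geometric law $f$ in the middle group, Jensen's inequality gives
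$$\mathrm E\,\mathrm{KL}(\hat f_0\|f)\le\sum_yf(y)\log\Big(1+\frac{3}{nf(y)}\Big)\to0 .$$
Thus all three divergences tend to zero in probability at $\theta^*$, and hence at any global minimizer. Pinsker's inequality and the triangle inequality complete the proof. ∎
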